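# SHARP CONDITIONS FOR THE PREDICTION ACCURACY OF PRS

Claude

*Autonomous unpublished manuscript*

For a fully heritable trait, a polygenic risk score (PRS) built from $p$ independent SNPs and $n$ subjects has squared accuracy close to $n/(n+p)$. Zhao and Zou proved this for genotypes with eight moments and a diverging number $m$ of Gaussian effects. We determine exactly when their law holds. In their model, with standardized genotype $w$, it holds if and only if $nm\,\mathrm E\min\{1,w^4/(nm(n+p))\}\to0$. It holds for all their triplets $(n,p,m)$ if and only if $x^{8/3}\Pr(|w|>x)\to0$, and heavier power tails lead to random limits. Under this optimal tail condition we obtain the accuracy for arbitrary effects, correlated SNPs and unrestricted $p$. The result also covers rare variants whose minor allele counts diverge. We then treat scores whose SNPs are selected by thresholding the training data, and find the exact boundary at which selection improves prediction. When causal SNPs are a small fraction of all SNPs, selection helps precisely when $nh^2/m>2^{2/3}-1$, where $h^2$ is the heritability.

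*Keywords and phrases:* Polygenic risk score, Marginal screening, Heavy tails, Rare variants, Phase transition.

## 1. Introduction

A genome-wide association study (GWAS) reports one marginal effect estimate for each single-nucleotide polymorphism (SNP). The PRS of Purcell et al. (2009) uses these estimates as prediction weights. It keeps either all SNPs (GWAS-PRS) or only those that pass a significance cutoff (threshold-PRS). Approximate formulas for its accuracy were derived by Daetwyler, Villanueva and Woolliams (2008), Dudbridge (2013) and Chatterjee et al. (2013).

Zhao and Zou (2019, Theorem 1) proved that the accuracy $A_P$ of GWAS-PRS satisfies $A_P^2\sim n/(n+p)$ in probability. They assumed independent SNPs with finite eighth moments, Gaussian effects, $h^2=1$, $m\to\infty$ and $p=o(n^2)$. Zhao and Zhu (2019) allowed linkage disequilibrium (LD) with a bounded spectrum, assuming twelve moments and $n\asymp p\asymp m$. Fu et al. (2024) removed the proportionality and proved a central limit theorem under eight moments. All three accuracy results use random effects. Their moment bounds exclude allele frequencies that tend to zero, and they do not say when the formula fails.

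We settle that question with a necessary and sufficient condition, which lowers the exponent from $8$ to the optimal value $8/3$. The sufficiency part allows LD and needs no model for the effects. The proof cannot follow the variance calculations of Zhao and Zou, because the squared norm of the weights may now have infinite mean.

Our second question concerns threshold-PRS. Theorem 2 of Zhao and Zou is proved by treating the selected SNPs as a fixed set, although they are chosen from the same data as the weights. We prove a limit that accounts for this dependence, and it differs from theirs. For independent SNPs and Gaussian effects it justifies the normal-mixture approximation of Dudbridge (2013). It also gives an exact criterion for when thresholding is useful.

Several ingredients have precedents. Heiny and Kleemann (2023) showed that the sum of fourth powers of heavy-tailed entries produces stable fluctuations in the squared Frobenius norm of a sample covariance matrix. A weighted version of that sum appears in our Theorem 2. The exponent $8/3$ also arises for the smallest sample covariance eigenvalue (Bao, Lee and Xu, 2023). We use classical Marcinkiewicz-type truncation and Lindeberg's replacement method; see Chatterjee (2006) and, for regression, Han and Shen (2022). Phase diagrams for feature thresholding in classification were developed by Donoho and Jin (2009).

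## 2. Single SNP Analysis

Let the training and testing datasets have $n$ and $n_z$ subjects. We assume

$$X=W\Sigma^{1/2},\quad y=X\beta+\sqrt{1-h^2}\,\epsilon,\qquad Z=W'\Sigma^{1/2},\quad y_z=Z\beta+\sqrt{1-h^2}\,\epsilon'.$$

Here $\beta\in\mathbb R^p$ is deterministic with $m$ nonzero entries, and $h^2=\beta^T\Sigma\beta\le1$. Limits are taken as $\nu=\min(n,n_z)\to\infty$. All dimensions, parameters and distributions may vary along the sequence, and $C$ denotes a constant that does not.

**Condition 1.** *The LD matrix $\Sigma$ is a correlation matrix with eigenvalues in $[1/C,C]$, and $h^2\ge1/C$. The entries $w$ of $W,W',\epsilon,\epsilon'$ are independent with mean zero and variance one. Uniformly over these entries, $\mathrm E(w^2-\delta\nu)_+\to0$ for every $\delta>0$.*

**Condition 2.** *Uniformly over the entries $w$ of $W$ and $W'$, for every $\delta>0$,*

$$\sup_{x\ge\delta\sqrt\nu}x^{8/3}\Pr(|w|>x)\to0.$$

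For a fixed distribution, the Lindeberg requirement in Condition 1 is automatic. Condition 2 then says that $x^{8/3}\Pr(|w|>x)\to0$, which follows from $\mathrm E|w|^{8/3}<\infty$. A standardized Hardy–Weinberg genotype with minor allele frequency $f$ satisfies $w^2\le2/f$. Such entries meet both conditions whenever $\nu\min f\to\infty$.

We say that the model has *Gaussian effects* if $\Sigma=I$ and the nonzero part of $\beta$ is $h\,\mathbf g/\|\mathbf g\|$, with $\mathbf g\sim N(0,I_m)$ independent of everything else. For $h=1$ this is the model of Zhao and Zou, up to a rescaling of the trait. Results that hold along every deterministic sequence $\beta$ apply to it by conditioning.

As in the three papers above, the marginal estimator is $\hat\beta=X^Ty/n$. Put $b=\Sigma^{1/2}\beta$ and

$$S_k=\frac1n\sum_{i=1}^n(W_{ik}^2-1),\qquad e_k=b_kS_k,\qquad \eta_k=\frac1n\sum_{i=1}^nW_{ik}(y_i-b_kW_{ik}).$$

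Then

$$\hat\beta=\Sigma^{1/2}(b+e+\eta).\tag{1}$$

The vector $\eta$ collects the spurious correlations. It contains only products of distinct entries, so it always has finite variance. Heavy tails act through $e$, the error in the sample variances.

## 3. PRS

For $t\ge0$, let $f_t(x)=x\,\mathrm I(|x|>t)$, applied coordinatewise to vectors. The PRS weights and their accuracy are

$$\hat d=n^{-1/2}f_t(\sqrt n\hat\beta),\qquad A_P(t)=\frac{y_z^TZ\hat d}{\|y_z\|\,\|Z\hat d\|},$$

with $0/0=0$. GWAS-PRS is the case $t=0$, for which we write $A_P$.

### 3.1. GWAS-PRS

**Theorem 1.** *Under Conditions 1 and 2, for arbitrary $p$, $m$ and $\beta$,*

$$A_P=\mathcal A\{1+o_p(1)\}+O_p(n_z^{-1/2}),\qquad \mathcal A=\frac{\beta^T\Sigma^2\beta}{\{\beta^T\Sigma^3\beta+\operatorname{tr}(\Sigma^2)/n\}^{1/2}}.$$

*In particular, $A_P^2/\mathcal A^2=1+o_p(1)$ if $p=o(nn_z)$.*

All proofs are in Appendix A.

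**Remark 1.** For $\Sigma=I$ we have $\mathcal A^2=nh^4/(nh^2+p)$. Taking $h=1$ and $n_z=n$ recovers every assertion of Zhao and Zou's Theorem 1. The same formula therefore holds for a single causal SNP, for rare variants, and for noise with only a finite variance.

### 3.2. Sharpness of the asymptotic limit

The next result gives the exact condition along any given sequence. It also gives the formula that applies when the condition fails. Define the effect-weighted sample kurtosis

$$\hat\kappa=\frac1n\sum_{i=1}^n\sum_{k=1}^p\beta_k^2X_{ik}^4.$$

**Theorem 2.** *Assume Condition 1, $\Sigma=I$, $n_z=n$ and $p=o(n^2)$. Let $W'$ have the same distribution as $W$.*

*(a) We have $A_P^2/\mathcal A^2=1+o_p(1)$ if and only if*

$$\Lambda_n(\beta):=\sum_{i,k}\mathrm E\min\Big\{1,\frac{\beta_k^2X_{ik}^4}{n(n+p)}\Big\}\to0.$$

*(b) If $m=O(n)$, then, whether or not $\Lambda_n(\beta)\to0$,*

$$A_P^2=\frac{nh^4}{nh^2+p+\hat\kappa}\{1+o_p(1)\}.$$

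**Corollary 1.** *Assume Gaussian effects, $h=1$, $n_z=n$, $m\to\infty$ and $p=o(n^2)$. Let the entries of $X$ and $Z$ be independent copies of a fixed $w$ with mean zero and variance one.*

*(a) The law $A_P^2(n+p)/n=1+o_p(1)$ holds if and only if*

$$L_n:=nm\,\mathrm E\min\Big\{1,\frac{w^4}{nm(n+p)}\Big\}\to0.$$

*(b) It holds along all such sequences $(n,p,m)$ if and only if $x^{8/3}\Pr(|w|>x)\to0$.*

*(c) Suppose $\Pr(|w|>x)\sim c_0x^{-\alpha}$ with $c_0>0$, and that $p/n\to\gamma$ and $m/n\to\mu$ with $\gamma,\mu\in(0,\infty)$. Then, in distribution,*

$$A_P^2\to\frac1{1+\gamma+\mathcal S}\quad(\alpha=8/3),\qquad n^{8/\alpha-3}A_P^2\to\frac1{\mathcal S}\quad(2<\alpha<8/3).$$

*Here $\mathcal S$ is positive stable. With $g\sim N(0,1)$, its Laplace transform is given by*

$$-\log\mathrm Ee^{-\lambda\mathcal S}=c_0\,\Gamma(1-\alpha/4)\,\mathrm E|g|^{\alpha/2}\,\mu^{1-\alpha/4}\lambda^{\alpha/4}.$$

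**Remark 2.** To see where $8/3$ comes from, take $n=p=m$. A single entry of size $n^{3/4}$ makes $\hat\kappa$ of order $n$. There are $n^2$ entries, so one needs $n^2\Pr(|w|>n^{3/4})\to0$. For power tails with $\alpha<8/3$, the squared accuracy tends to $0$, although the classical formula predicts $1/2$.

**Remark 3.** This failure concerns $X^Ty/n$ and can be repaired by normalizing within the sample. Suppose $\Sigma=I$, $p=O(n)$, and the SNP entries have a fixed distribution. Then the weights $\hat\beta_k/(1+S_k)$ have accuracy $\mathcal A+o_p(1)$ under Condition 1 alone.

### 3.3. Threshold-PRS

#### 3.3.1. Accuracy after selection

**Condition 3.** *The squared entries of $W$ and $\epsilon$ are uniformly integrable. In addition, either $p=O(n)$, or $m=O(n)$ and $\max_j\sum_k|(\Sigma^{1/2})_{jk}|\le C$.*

The second alternative includes LD blocks of bounded size and leaves $p$ unrestricted. Let $\zeta\sim N(\sqrt n\Sigma\beta,\Sigma)$ and

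$$\mathcal A(t)=\frac{\beta^T\Sigma\,\mathrm Ef_t(\zeta)}{[\mathrm E\{f_t(\zeta)^T\Sigma f_t(\zeta)\}]^{1/2}}.$$

This expression involves only univariate and bivariate normal integrals, and $\mathcal A(0)=\mathcal A$.

**Theorem 3.** *Assume Conditions 1–3 and fix $T<\infty$. For every threshold $\hat t\in[0,T]$, which may be any function of the training data,*

$$A_P(\hat t)=\mathcal A(\hat t)\{1+o_p(1)\}+O_p(n_z^{-1/2}).$$

*Moreover, $\mathcal A(t)^2\asymp n/(n+p)$ uniformly on $[0,T]$, so the last term is negligible if $p=o(nn_z)$.*

#### 3.3.2. Role of $m/n$

Suppose $nh^2/m\to s\in(0,\infty)$ and $m/p\to\omega\in[0,1]$. Put $v=1+s$ and $\theta=\omega v/(1+\omega s)$. With $g\sim N(0,1)$, define

$$G(t)=\mathrm E\{g^2\mathrm I(|g|>t)\},\qquad R(t)=\frac{G(t/\sqrt v)^2}{\theta G(t/\sqrt v)+(1-\theta)G(t)}.$$

**Theorem 4.** *In this regime, assume Gaussian effects, Conditions 1–3 and $p=o(nn_z)$. For every bounded threshold $\hat t$ chosen from the training data,*

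$$A_P(\hat t)^2/A_P(0)^2=R(\hat t)+o_p(1).$$

*If $\omega>0$, the threshold need not be bounded. The gain $R$ has the following properties.*

*(a) We have $\sup_tR(t)>1$ if and only if*

$$(1-\omega)\{(1+s)^{3/2}-2\}>\omega(1+s).\tag{2}$$

*(b) Fix $s$ and let $\omega\downarrow0$. If $s<1$, then $\sup_tR(t)$ stays bounded. If $s\ge1$, then*

$$\sup_tR(t)\asymp\omega^{-(1-1/s)}\sqrt{\log(1/\omega)}.$$

**Remark 4.** Thresholding can thus help without $m$ being of smaller order than $n$. For small $\omega$, it starts to help at $m\approx1.70\,nh^2$. At $m=nh^2/2$ the gain already exceeds order $\sqrt{p/m}$. The second transition occurs at $v=2$, a variance that is also critical in the detection of heteroscedastic normal mixtures (Cai, Jeng and Jin, 2011).

**Remark 5.** Suppose $q$ SNPs are selected, of which $q_1$ are causal. Zhao and Zou's Theorem 2 gives $nq_1^2/(nmq_1+qm^2)$ for the squared accuracy. This does not hold for data-driven selection. Take $h=1$, $m=n=n_z$, $p=2n$ and $t=1.96$. Proposition A3 below, applied to smooth approximations of an indicator, gives

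$$q/n\to\Pr(\sqrt2|g|>t)+\Pr(|g|>t)\approx0.216.$$

Since $q_1\le q$, their expression is at most $q/(2n)\approx0.11$. By Theorems 1 and 4, the true limit is approximately $0.24$.

## 4. Discussion

Corollary 1 describes exactly where the law $n/(n+p)$ is valid in its original model. Theorem 1 shows that the same tail condition suffices with LD and arbitrary effects. For threshold-PRS, inequality (2) turns the qualitative distinction between sparse and dense traits into an explicit boundary.

The results are first order, so they do not replace the central limit theorem of Fu et al. (2024) when eight moments are available. Theorem 3 does not cover $m/n\to\infty$ or LD clumping. The boundary (2) is specific to independent SNPs and Gaussian effects. For other architectures satisfying Conditions 1–3, thresholds can be compared through $\mathcal A(t)$.

## APPENDIX A: PROOFS

Set $W_{i0}=\epsilon_i$ and $b_0=\sqrt{1-h^2}$. Then $y_i=\sum_{k=0}^pb_kW_{ik}$ and $\sum_{k=0}^pb_k^2=1$. The vector $b$ still has coordinates $1,\dots,p$.

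Write $\eta=n^{-1}\sum_i\eta^{(i)}$, where $\eta^{(i)}_k=W_{ik}(y_i-b_kW_{ik})$. These vectors are independent and centered, with common covariance

$$\Omega=I+bb^T-2\operatorname{diag}(b_k^2),\qquad \Omega\preceq2I,\qquad\|\Omega-I\|_F\le3.$$

Let $D=\|\Sigma b\|^2+\operatorname{tr}(\Sigma^2)/n$. Condition 1 gives $D\asymp1+p/n$ and $b^T\Sigma b\asymp1$, and we have $\mathcal A=b^T\Sigma b/\sqrt D$. Primes denote the corresponding quantities in the testing data.

**Proposition A1.** *Under Condition 1, the following hold uniformly over deterministic unit vectors $c$.*

*(a) $\max_k\mathrm E|S_k|\to0$, $\mathrm E|c^Te|\to0$ and $\mathrm E(c^T\eta)^2\le2/n$.*

*(b) $\|Wc\|^2/n\to1$ and $\|y\|^2/n\to1$ in $L^1$.*

*(c) $\|\Sigma(b+\eta)\|^2=D\{1+o_p(1)\}$.*

*Proof.* For independent $Y_i\ge0$ with $\mathrm EY_i\le C$, truncation at $\delta n$ gives

$$\mathrm E\Big|\frac1n\sum_i(Y_i-\mathrm EY_i)\Big|\le\sqrt{C\delta}+2\max_i\mathrm E(Y_i-\delta n)_+.\tag{3}$$

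This proves the first claim in (a), including for $k=0$. The other two follow from $\sum_k|c_kb_k|\le1$ and $\Omega\preceq2I$.

For one row $(w_0,\dots,w_p)$ and coefficients with $\sum c_k^2\le1$,

$$\Big(\sum_kc_kw_k\Big)^2=\sum_kc_k^2w_k^2+Q,\qquad \mathrm EQ=0,\quad \mathrm EQ^2=4\sum_{k<l}c_k^2c_l^2\le2.\tag{4}$$

Averaging over rows and using (a) proves (b).

For (c), the cross term between $b$ and $\eta$ is $O_p(n^{-1/2})$. Next,

$$\|\Sigma\eta\|^2=n^{-2}\sum_i\|\Sigma\eta^{(i)}\|^2+n^{-2}\sum_{i\ne j}\eta^{(i)T}\Sigma^2\eta^{(j)}.$$

The second term is centered, with variance at most $2n^{-2}\operatorname{tr}\{(\Sigma^2\Omega)^2\}\le Cp/n^2=o(D^2)$. The first has mean $\operatorname{tr}(\Sigma^2)/n+O(1/n)$. By (3), it suffices to show that $Y=\|\eta^{(i)}\|^2/(n+p)$ satisfies $\mathrm E(Y-\varepsilon n)_+\to0$ for every $\varepsilon>0$, uniformly in $i$.

Drop the index $i$ and put $y_{-k}=y-b_kw_k$, which is independent of $w_k$. By (4), convexity and Condition 1, $\max_k\mathrm E(y_{-k}^2-\delta n)_+\to0$ for each $\delta>0$. Define

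$$\bar w_k=\min(w_k^2,n),\qquad \bar Y=\frac1{n+p}\sum_k\bar w_k\min(y_{-k}^2,\delta n).$$

Then $0\le\bar Y\le Y$, and independence gives $\mathrm E(Y-\bar Y)\to0$. Also, $\mathrm E(\bar w_k\bar w_ly_{-k}^2)$ is at most $n$ for $l=k$, and at most $1+nb_l^2$ for $l\ne k$. Hence

$$\mathrm E\bar Y^2\le\frac{\delta n}{(n+p)^2}\sum_{k,l}\mathrm E(\bar w_k\bar w_ly_{-k}^2)\le\delta n\,\frac{p(p+2n)}{(n+p)^2}\le\delta n.$$

Thus $\mathrm E(Y-\varepsilon n)_+\le o(1)+\delta/\varepsilon$, and $\delta$ is arbitrary. ∎

Because these bounds are uniform, they apply conditionally to vectors independent of the sample in question. Let $\hat d\ne0$ be any weights computed from the training data, and put $d=\Sigma^{1/2}\hat d$. Since $W'^Ty_z/n_z=b+e'+\eta'$, their accuracy equals

$$\{1+o_p(1)\}\frac{b^Td+e'^Td}{\|d\|}+O_p(n_z^{-1/2}),\qquad\text{where}\quad \frac{e'^Td}{\|d\|}=o_p(1).\tag{5}$$

**Proposition A2.** *Under Conditions 1 and 2, we can write $e=e^{(1)}+e^{(2)}$ so that, uniformly over deterministic unit vectors $c$,*

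$$\|e^{(1)}\|=o_p(1),\qquad\|e^{(2)}\|=o_p\{(p/n)^{1/4}\},\qquad c^Te^{(2)}=o_p(n^{-1/4}).$$

*Proof.* By Condition 2, there are sequences $\delta,\rho\to0$ such that $\Pr(W_{ik}^2>x)\le\rho x^{-4/3}$ for all $x\ge\delta\nu$. Put

$$V_{ik}=W_{ik}^2\,\mathrm I(W_{ik}^2>\delta\nu),\qquad e^{(2)}_k=\frac{b_k}n\sum_i(V_{ik}-\mathrm EV_{ik}).$$

The remainder satisfies $\mathrm E\|e^{(1)}\|^2\le\delta\nu/n\le\delta$. Each $V=V_{ik}$ has $\Pr(V>x)\le\rho x^{-4/3}$ for all $x>0$. Integrating this bound gives, for $\tau>0$,

$$\mathrm E\{V\,\mathrm I(V>\tau)\}\le4\rho\tau^{-1/3},\qquad \mathrm E\{V^2\,\mathrm I(V\le\tau)\}\le3\rho\tau^{2/3}.$$

Let $u_k$ be Euclidean vectors with $\sum_k\|u_k\|^{4/3}\le1$, omitting any that vanish. In the sum $n^{-1}\sum_{i,k}u_k(V_{ik}-\mathrm EV_{ik})$, truncate $V_{ik}$ at $\tau_k=n^{3/4}/\|u_k\|$. The probability that any term changes is at most $\rho$. The mean changes by at most $4\rho n^{-1/4}$ in norm. The truncated sum has total variance at most $3\rho n^{-1/2}$. The original sum is therefore $o_p(n^{-1/4})$.

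Taking $u_k$ to be $p^{-1/4}b_k$ times the $k$th coordinate vector gives the second claim. Taking the scalars $u_k=c_kb_k$ gives the third. Both choices are allowed, because $\sum|b_k|^{4/3}\le p^{1/3}$ and $\sum|c_kb_k|\le1$. ∎

**Proof of Theorem 1.** By (1), GWAS-PRS has $d=d_0:=\Sigma(b+e+\eta)$. Proposition A2 gives $\|e\|=o_p(\sqrt D)$. Hence, by Proposition A1,

$$\|d_0\|^2=D\{1+o_p(1)\},\qquad b^Td_0=b^T\Sigma b+o_p(1).$$

Conditioning on the training data gives $e'^T\Sigma(b+e^{(1)})=o_p(1)$. Conditioning on the testing data gives $e'^T\Sigma(e^{(2)}+\eta)=\|e'\|\,o_p(n^{-1/4})$. Finally, Proposition A2 for the testing data gives $\|e'\|=o_p\{1+(p/n_z)^{1/4}\}$. Therefore

$$e'^Td_0=o_p\big\{1+(p/(nn_z))^{1/4}\big\}=o_p\big(1+\sqrt{D/n_z}\big).\tag{6}$$

Substituting into (5) proves the expansion. The last assertion follows from $\mathcal A^2\asymp n/(n+p)$. ∎

**Proof of Theorem 2.** Now $b=\beta$ and $D=h^2+p/n=o(n)$. Put $\Delta=\|e\|^2$ and $\Delta'=\|e'\|^2$.

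*Step 1: the size of $\Delta$.* Let $T_k=n^{-2}\sum_iW_{ik}^4$ and $U_k=(1+S_k)^2-T_k$. Then $U_k\ge0$ and $\mathrm EU_k=1-1/n$. Condition 1 and a union bound give $\max_iW_{ik}^2/n=o_p(1)$, uniformly in $k$. Since $T_k\le(1+S_k)\max_iW_{ik}^2/n$, it follows that $U_k\to1$ in probability. Thus

$$\mathrm E|U_k-1|=\mathrm E(U_k-1)+2\,\mathrm E(1-U_k)_+\to0$$

uniformly in $k$. As $S_k^2-T_k=U_k-1-2S_k$, we obtain

$$\Delta=\sum_k\beta_k^2T_k+o_p(1)=\hat\kappa/n+o_p(1).\tag{7}$$

*Step 2: the accuracy.* For $\delta>0$,

$$|e^T\eta|\le\delta\|\eta\|+\sqrt\Delta\,\Big\{\sum_k\eta_k^2\,\mathrm I(|S_k|>\delta)\Big\}^{1/2}.$$

Given column $k$ of $W$, the mean of $\eta_k^2$ is at most $(1+S_k)/n$. The sum in braces therefore has mean at most $(p/n)(1+1/\delta)\max_k\mathrm E|S_k|=o(D)$. Letting $\delta\downarrow0$ shows that $e^T\eta/(D+\Delta)=o_p(1)$. With Proposition A1, this gives $\|d_0\|^2=(D+\Delta)\{1+o_p(1)\}$.

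Next, $\mathrm E|e'^Te|\le\sum_k\beta_k^2\,\mathrm E|S_k|\,\mathrm E|S'_k|\to0$. We also have $e'^T\beta=o_p(1)$ and $e'^T\eta=\sqrt{\Delta'/n}\,O_p(1)$. By (5),

$$A_P=\frac{h^2+o_p(1)+\sqrt{\Delta'/n}\,O_p(1)}{\sqrt{D+\Delta}}+O_p(n^{-1/2}).\tag{8}$$

If $m=O(n)$, then $\sqrt\Delta\le\sum_k|\beta_kS_k|=o_p(\sqrt m)$, so $\Delta$ and $\Delta'$ are $o_p(n)$. Part (b) follows from (7) and (8).

*Step 3: the equivalence.* If $\Delta=o_p(D)$, then also $\Delta'=o_p(D)$, and (8) gives $A_P/\mathcal A\to1$ in probability.

Otherwise, there is $\varepsilon>0$ such that $\Pr(\Delta>\varepsilon D)\ge\varepsilon$ along a subsequence. Since $\Delta$ and $\Delta'$ are exchangeable, the event $\{\Delta>\varepsilon D,\ \Delta'\le\Delta\}$ has probability at least $\varepsilon/2$. On this event, (8) and $D=o(n)$ give $|A_P|/\mathcal A\le(1+\varepsilon)^{-1/2}+o_p(1)$, so the law fails.

By (7), the law is therefore equivalent to $\sum_{i,k}Y_{ik}=o_p(1)$, where the variables $Y_{ik}=\beta_k^2X_{ik}^4/\{n(n+p)\}$ are independent. This is equivalent to $\Lambda_n(\beta)\to0$, because

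$$\mathrm E\min\Big(1,\sum Y_{ik}\Big)\le\Lambda_n(\beta),\qquad \mathrm E\exp\Big(-\sum Y_{ik}\Big)\le e^{-\Lambda_n(\beta)/2}.\qquad∎$$

**Proof of Corollary 1.** (a) We always have

$$\Lambda_n(\beta)\le\frac{L_n}m\sum_{k:\beta_k\ne0}\max(1,m\beta_k^2)\le2L_n,$$

which gives sufficiency. With probability tending to one, at least $m/4$ coordinates satisfy $m\beta_k^2\ge1/2$, and then $\Lambda_n(\beta)\ge L_n/8$. If the law holds for random $\beta$, averaging provides a deterministic sequence in this event along which it holds. Theorem 2(a) then forces $L_n\to0$.

(b) Sufficiency follows from Theorem 1. For necessity, take $n=p=m$, so that $L_n\ge n^2\Pr\{|w|>(2n^3)^{1/4}\}$. This gives the tail condition along the points $(2n^3)^{1/4}$, and monotonicity extends it to all $x\to\infty$.

(c) Integration by parts gives $u(x):=1-\mathrm Ee^{-xw^4}\sim c_0\Gamma(1-\alpha/4)x^{\alpha/4}$ as $x\downarrow0$. Given $\beta$, the Laplace transform of $n^{2-8/\alpha}\hat\kappa$ is

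$$\prod_k\{1-u(\lambda\beta_k^2n^{1-8/\alpha})\}^n.$$

The arguments of $u$ tend to zero uniformly, and $\sum_k|\beta_k|^{\alpha/2}=m^{1-\alpha/4}\{\mathrm E|g|^{\alpha/2}+o_p(1)\}$. The product thus converges in probability to $\mathrm Ee^{-\lambda\mathcal S}$. Hence $n^{2-8/\alpha}\hat\kappa\to\mathcal S$ in distribution, and Theorem 2(b) applies. ∎

**Proof of Remark 3.** The weights are $d_k=\beta_k+\eta_k/(1+S_k)$. Hoeffding's inequality, applied to squares truncated at a large constant, gives $\Pr(\min_kS_k<-1/2)\le pe^{-n/C}$. Outside this event,

$$\|d-\beta-\eta\|^2\le\sum_k\eta_k^2\min(1,4S_k^2).$$

The right side has mean at most $(p/n)\,\mathrm E\{(1+S_1)\min(1,4S_1^2)\}\to0$. Proposition A1 and (5) complete the proof. ∎

For threshold-PRS, put $a=\sqrt n\Sigma\beta$ and $\hat\zeta=\sqrt n\hat\beta$. We have $\|a\|^2\asymp n$, and either alternative in Condition 3 gives $\|a\|_1=O(n)$. Define the norm

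$$|x|_*=n^{-1}\sum_j|a_jx_j|+(n+p)^{-1/2}\|x\|,$$

which satisfies $|x|_*\le Cn^{-1/2}\|x\|$. For a random vector $x$ and $r\ge2$, Minkowski's inequality gives

$$(\mathrm E|x|_*^r)^{1/r}\le C\max_j(\mathrm E|x_j|^r)^{1/r}.\tag{9}$$

**Proposition A3.** *Assume Conditions 1–3. Let $\psi$ be a fixed smooth function with bounded derivatives of orders one to three. Let $\tilde a$ be deterministic with $|\tilde a_j|=|a_j|$, and put*

$$F_1(x)=\frac{\tilde a^T\psi(x)}n,\qquad F_2(x)=\frac{\psi(x)^T\Sigma\,\psi(x)}{n+p}.$$

*Then $F_\ell(\hat\zeta)-\mathrm EF_\ell(\zeta)=o_p(1)$ for $\ell=1,2$.*

*Proof.* Both $F_1$ and $\sqrt{F_2}$ are $C$-Lipschitz for $|\cdot|_*$, and $\mathrm EF_\ell(\zeta)=O(1)$. By the Gaussian Poincaré inequality, $F_1(\zeta)$ and $\sqrt{F_2(\zeta)}$ have variance $O(1/n)$. The conclusion therefore holds with $\zeta$ in place of $\hat\zeta$.

Write $\zeta=a+\Sigma^{1/2}\mathbf g$ with $\mathbf g\sim N(0,I_p)$, and put $\zeta^\circ=a+\Sigma^{1/2}\Omega^{1/2}\mathbf g$. Then $\mathrm E\|\zeta-\zeta^\circ\|^2\le C\|\Omega-I\|_F^2=O(1)$, so the conclusion also holds for $\zeta^\circ$. We pass to $\hat\zeta$ in three steps.

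*Step 1: removing $e$.* We claim that $|\sqrt n\Sigma^{1/2}e|_*=o_p(1)$. The Euclidean part is $o_p(1)$ because $\|e\|=o_p(\sqrt D)$. If $p=O(n)$, the weighted part is at most $C\|e\|=o_p(1)$. Under the other alternative in Condition 3, its mean is at most

$$n^{-1/2}\sum_{j,k}|a_j|\,|(\Sigma^{1/2})_{jk}|\,|b_k|\,\mathrm E|S_k|\le C\max_k\mathrm E|S_k|\to0.$$

*Step 2: truncation.* For a large constant $K$, replace each training entry $w$, including the noise, by the standardized version $\tilde w$ of $w\,\mathrm I(|w|\le K)$. Uniform integrability gives $|\tilde w|\le4K$ and $\mathrm E(w-\tilde w)^2\le\delta_K^2$, where $\delta_K\to0$ as $K\to\infty$. Define $\tilde\eta^{(i)}$ from these entries, and set

$$\xi^{(i)}=\Sigma^{1/2}\tilde\eta^{(i)},\qquad\tilde\zeta=a+n^{-1/2}\sum_i\xi^{(i)}.$$

Within a row, the variables $w_kw_l-\tilde w_k\tilde w_l$, $k<l$, are centered and uncorrelated, with variance at most $4\delta_K^2$. Thus $\mathrm E\{c^T(\eta^{(i)}-\tilde\eta^{(i)})\}^2\le8\delta_K^2$ for every unit vector $c$. The rows of $\Sigma^{1/2}$ are unit vectors, so (9) gives

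$$\mathrm E|a+\sqrt n\Sigma^{1/2}\eta-\tilde\zeta|_*\le C\delta_K.$$

It now suffices to prove the conclusion for $\tilde\zeta$ with $K$ fixed.

*Step 3: replacement.* Each coordinate of $\xi^{(i)}$ has the form

$$(c^T\tilde w)\sum_{l=0}^pb_l\tilde w_l-\sum_{k=1}^pc_kb_k\tilde w_k^2,\qquad\|c\|=1.$$

By Hoeffding's inequality, each of its moments is bounded in terms of $K$ and the order alone.

Fix $\varepsilon>0$ and a smooth $H:\mathbb R\to[0,1]$ with $H(0)=0$ and $H=1$ outside $[-\varepsilon,\varepsilon]$. Put $\Psi(x)=H\{F_\ell(x)-\mathrm EF_\ell(\zeta)\}$. For $\ell=2$, the derivatives of $\Psi$ vanish unless $\|\psi(x)\|^2\le C(n+p)$. For either value of $\ell$, the chain rule therefore bounds the third derivative in a direction $\xi$ by

$$\sup_x|\partial_\xi^3\Psi(x)|\le C(1+|\xi|_*+|\xi^2|_*+|\xi^3|_*)^3,$$

where powers are coordinatewise. By (9), this has bounded expectation for $\xi=\xi^{(i)}$. The same is true for a centered Gaussian vector with the same covariance, $\Sigma^{1/2}\Omega\Sigma^{1/2}$.

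Replace the $\xi^{(i)}$ one at a time by independent Gaussian vectors of this kind. In Taylor's formula the terms of order at most two cancel in expectation, so each replacement costs $O(n^{-3/2})$. Hence $\mathrm E\Psi(\tilde\zeta)=\mathrm E\Psi(\zeta^\circ)+O(n^{-1/2})\to0$, as required. ∎

**Proof of Theorem 3.** Fix $\delta\in(0,1)$ and a finite $\delta$-net of $[0,T]$. For each net point $r$, let $J_r=\{x:\big||x|-r\big|\le\delta\}$. Choose a smooth $\psi_r$ that equals $f_r$ outside $J_r$ and satisfies $|\psi_r(x)|\le|x|$. Choose also a smooth $\chi_r$, with values in $[0,1]$, that equals one on $J_r$ and has support of length at most $8\delta$. Then

$$|f_t-\psi_r|\le2(T+1)\chi_r\qquad\text{whenever }|t-r|\le\delta.$$

Each $\zeta_j$ has variance one, so $\mathrm E\chi_r(\zeta_j)\le C\delta$. By (9), $\mathrm E|\chi_r(\zeta)|_*^2\le C\delta$. Proposition A3 with $\tilde a_j=|a_j|$ gives $|\chi_r(\hat\zeta)|_*\le C\sqrt\delta+o_p(1)$. Apply Proposition A3 to the finitely many $\psi_r$ and let $\delta\downarrow0$. We obtain, uniformly over $t\in[0,T]$,

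$$\begin{aligned}a^Tf_t(\hat\zeta)&=a^T\mathrm Ef_t(\zeta)+o_p(n),\\ f_t(\hat\zeta)^T\Sigma f_t(\hat\zeta)&=\mathrm E\{f_t(\zeta)^T\Sigma f_t(\zeta)\}+o_p(n+p).\end{aligned}\tag{10}$$

We next check that the leading terms have orders $n$ and $n+p$. With $\varphi$ the standard normal density,

$$x\,\mathrm Ef_t(x+g)=|x|\int_t^\infty u\{\varphi(u-|x|)-\varphi(u+|x|)\}\,du.$$

This is nonincreasing in $t$ and equals $x^2$ at $t=0$. At $t=T$, its ratio to $x^2$ is positive and continuous, with limits $G(T)$ at zero and $1$ at infinity. So it is of order $x^2$, uniformly in $x$ and $t\le T$. Similarly, $\mathrm Ef_t(x+g)^2\asymp1+x^2$. Summing over $x=a_j$ and using the eigenvalue bounds on $\Sigma$ gives the claimed orders. In particular, $\mathcal A(t)^2\asymp n/(n+p)$.

For $d=n^{-1/2}\Sigma^{1/2}f_{\hat t}(\hat\zeta)$, (10) now gives $b^Td/\|d\|=\mathcal A(\hat t)\{1+o_p(1)\}$. It also gives $\|d\|^2\asymp D$ with probability tending to one.

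It remains to bound $e'^Td$. Write $d=d_0-n^{-1/2}\Sigma^{1/2}x$, where $x=\hat\zeta-f_{\hat t}(\hat\zeta)$ satisfies $\|x\|_\infty\le T$. The sum $\sum_k|b_k(\Sigma^{1/2}x)_k|$ is at most $C\sqrt p$ in general, and at most $C\sqrt m$ under the row-sum bound. By Condition 3 it is $O(\sqrt n)$. Conditioning on the training data and using $\max_k\mathrm E|S_k'|\to0$ gives $e'^T(d-d_0)=o_p(1)$. Equations (5) and (6) finish the proof. ∎

**Proof of Theorem 4.** Write $G_0=G(t)$ and $G_1=G(t/\sqrt v)$. The empirical distribution of the causal $a_j$ converges in probability to $N(0,s)$, together with its second moment. If $x\sim N(0,s)$ is independent of $g$, then $\mathrm E(x\mid x+g)=(s/v)(x+g)$. Summing over causal $j$, with expectations over $g$ only, we get

$$\frac1m\sum_ja_j\,\mathrm Ef_t(a_j+g)\to sG_1,\qquad\frac1m\sum_j\mathrm Ef_t(a_j+g)^2\to vG_1.$$

Convergence is uniform on $[0,T]$, since the sums are monotone in $t$ and the limits are continuous. Thus

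$$\mathcal A(t)^2=\frac{(msG_1)^2}{n\{mvG_1+(p-m)G_0\}}\{1+o_p(1)\},$$

and Theorem 3 gives the claim for bounded thresholds.

Suppose $\omega>0$. With probability tending to one, $\|\hat\zeta\|^2\le Cm$ and $\sum_j\beta_j^4\le4/m$. A threshold above $T$ then selects at most $Cm/T^2$ SNPs. By the Cauchy–Schwarz inequality, their squared effects sum to at most $C/T$. So (5) gives $A_P(\hat t)^2\le C/T+o_p(1)$ on $\{\hat t>T\}$. Also, $A_P(0)^2$ is bounded away from zero in probability, and $R(t)\le G(T/\sqrt v)/\theta$ for $t>T$. Letting $T\to\infty$ removes the bound on $\hat t$.

(a) Put $k=\theta+(1-\theta)v^{3/2}$. Inequality (2) is equivalent to $k>2$. We have $G(t)=1-c_1t^3+O(t^5)$ with $c_1=2\varphi(0)/3$, and hence

$$R(t)=1+c_1v^{-3/2}(k-2)t^3+O(t^5).$$

If $k>2$, a small positive threshold therefore gives $R(t)>1$.

For the converse, let $M(t)=\Pr(g>t)/\varphi(t)$. Then $G(t)=2\varphi(t)\{t+M(t)\}$ and

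$$-\log G(t)=\int_0^t\frac{x^2}{x+M(x)}\,dx.$$

The denominator is nondecreasing, since its derivative is $xM(x)$. A change of variables therefore gives $-\log G_0\le-v^{3/2}\log G_1$. If $k\le2$, the weighted arithmetic–geometric mean inequality yields

$$\theta G_1+(1-\theta)G_0\ge G_1^\theta G_0^{1-\theta}\ge G_1^k\ge G_1^2.$$

Thus $R(t)\le1$ for every $t$.

(b) We have $G(t)\asymp(1+t)e^{-t^2/2}$. Put $x=e^{-t^2/(2v)}$. Uniformly in $t\ge0$ and $\omega\le1/2$,

$$R(t)\asymp\frac{(1+t)x}{\omega+x^s}.$$

For $s<1$, the right side is at most $(1+t)x^{1-s}$, which is bounded.

For $s\ge1$, define $t_*$ by $x^s=\omega$, so that $t_*^2=(2v/s)\log(1/\omega)$. On $[0,t_*]$ the upper bound $(1+t)x^{1-s}$ is increasing. On $[t_*,\infty)$ the upper bound $(1+t)x/\omega$ is decreasing, once $\omega$ is small. At $t_*$ both equal $(1+t_*)\omega^{1/s-1}$, which is also the order of $R(t_*)$. ∎
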